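# A SHORT COMPLEXITY PROOF FOR AN ELIGIBLE KERNEL BASED PRIMAL-DUAL INTERIOR-POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho bounded the number of iterations of a primal-dual interior-point method (IPM) for linear optimization (LO) whose kernel function has an exponential barrier term with parameters $p\ge e$ and $q\ge1$. We give a short, self-contained proof of that bound for the same algorithm and default step size. As in Cho's paper, the threshold is $\tau\ge 1$ and the starting point is strictly feasible with proximity at most $\tau$. The proof uses convexity, the mean value theorem and second-order Taylor estimates in place of the theory of eligible kernel functions. For accuracy $\epsilon\le n/2$ it yields Cho's explicit bound, and hence $O((\log p)^{5/2}\sqrt n\log n\log\frac n\epsilon)$ iterations for large-update methods with a suitable $q$ and $O(q^{3/2}(\log p)^3\sqrt n\log\frac n\epsilon)$ iterations for small-update methods.

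## 1. Introduction

We consider the pair of LO problems

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{1.1}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{1.2}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$, $b\in\mathbf R^m$ and $c\in\mathbf R^n$.

Peng, Roos and Terlaky ([6]) used self-regular kernel functions to obtain large-update IPMs with $O(\sqrt n\log n\log\frac n\epsilon)$ iterations. Bai, El Ghami and Roos ([2]) then introduced eligible kernel functions, together with a scheme of analysis based on inverse functions of the kernel and of its derivative. This scheme is the simplest earlier approach that we know, and it has been applied to many kernels and problem classes ([1, 4]). Cho ([3]) applied it to

$$\psi(t)=\frac{(\log p)(t^2-1)}2+\frac1q\left(p^{\,q(\frac1t-1)}-1\right),\qquad p\ge e,\ q\ge1,\ t>0.\tag{1.3}$$

Let $\theta$ be the barrier update parameter, and let $\Psi_0$ bound the proximity function immediately after each update. Put

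$$L:=\log p,\qquad \sigma:=qL,\qquad \ell:=\log\Big(1+\frac{2\sqrt{2\Psi_0}}L\Big),\qquad \Lambda:=1+\frac\ell\sigma.\tag{1.4}$$

The main result of [3], Theorem 4.13, bounds the total number of iterations by

$$\frac{C_0\sqrt{\Psi_0}}\theta\log\frac n\epsilon,\qquad C_0:=4L\left(1+3\sigma(1+2\sqrt2)\Lambda^4\right).\tag{1.5}$$

Its proof verifies four differential inequalities for $\psi$, estimates two inverse functions, and imports seven results from [2] and two from [6].

In this paper we prove the theorem without those results, for every threshold $\tau\ge1$. When the number $\frac1\theta\log\frac n\epsilon$ of outer iterations is rounded up, we obtain it for all $0<\epsilon<n$ with half the constant. We obtain the unrounded bound (1.5) whenever $\log\frac n\epsilon\ge\frac\theta2$, in particular for $\epsilon\le n/2$. The unrounded bound needs some such restriction (Remark 4.6).

There are three simplifications.

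1. We bound the effect of a barrier update one coordinate at a time. This replaces the constrained maximization behind Theorem 3.2 of [2], and the condition $t\psi''-\psi'>0$ is not needed.
2. One use of the mean value theorem shows that the default step $\bar\alpha$ stays in a region where $\psi''\le1/\bar\alpha$. Taylor's theorem then gives the decrease, in place of Lemmas 4.2–4.4 and the proof of Theorem 4.6 of [2].
3. The equation defining $\bar\alpha$ eliminates the exponential from $\psi''$, and a two-case estimate finishes the argument. This replaces the monotonicity result of [2, Lemma 4.7] and the condition $2(\psi'')^2-\psi'\psi'''>0$. It also lowers $\Lambda^4$ to $\Lambda^2$.

We retain the division into outer and inner iterations and the use of exponential convexity from [6], and the default step size from [2]. The second item adapts the local descent argument for gradient methods under generalized smoothness, due to Zhang et al. ([7]) and Li et al. ([5, Lemma 3.3 and Remark 3.4]). We prove everything we use from these sources.

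Section 2 describes the algorithm, and Section 3 gives three elementary properties of $\psi$. Section 4 proves the iteration bound, and Section 5 contains closing comments.

Products, quotients and square roots of vectors are taken componentwise. We write $\mathbf e$ for the all-one vector, $e$ for Euler's number, $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm.

## 2. Preliminaries

A triple $(x,y,s)$ is *strictly feasible* if $Ax=b$, $A^Ty+s=c$ and $x,s>0$. For such a triple and $\mu>0$, set

$$v:=\sqrt{\frac{xs}\mu},\qquad \Psi(v):=\sum_{i=1}^n\psi(v_i),\qquad g:=\|\nabla\Psi(v)\|.$$

The proximity function $\Psi$ vanishes exactly at the $\mu$-center, where $xs=\mu\mathbf e$. The search direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v),\tag{2.1}$$

and this system has exactly one solution because $A$ has rank $m$. Put $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$. The first two equations give $d_x^Td_s=\Delta x^T\Delta s/\mu=0$, so the third gives

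$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x\|^2+\|d_s\|^2=g^2.\tag{2.2}$$

A step of size $\alpha$ preserves the equality constraints and produces

$$x_+=\frac xv(v+\alpha d_x),\qquad s_+=\frac sv(v+\alpha d_s),\qquad v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}.\tag{2.3}$$

For $g>0$ the *default step size* is

$$\bar\alpha:=\frac1{\psi''(r)},\qquad\text{where } r\in(0,1)\text{ satisfies }\psi'(r)=-2g.\tag{2.4}$$

This is the step size (4.6) of [3], where $g$ is written $2\delta$ and $r$ is written $\rho(2\delta)$.

**Primal-Dual Algorithm for LO**

```
Input: τ ≥ 1, ε > 0, 0 < θ < 1, μ = 1, and a strictly
       feasible (x, y, s) with Ψ(v) ≤ τ.
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ;  v := sqrt(xs/μ);
    while Ψ(v) > τ do                    (inner iteration)
        solve (2.1) and compute the step size α from (2.4);
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs);
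        v := sqrt(xs/μ);
    end
end
```

The number of iterations means the total number of inner iterations.

**Remark 2.1.** A *large-update* method has $\tau=O(n)$ and a fixed $\theta\in(0,1)$. A *small-update* method has $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$, with $\theta$ bounded away from $1$.

## 3. The kernel function

Note that $\sigma\ge L\ge1$. With $E(t):=\exp(\sigma(\frac1t-1))$, we have $\psi(t)=\frac L2(t^2-1)+\frac1q(E(t)-1)$ and

$$\psi'(t)=Lt-\frac{LE(t)}{t^2},\qquad \psi''(t)=L+L\Big(\frac\sigma{t^4}+\frac2{t^3}\Big)E(t).\tag{3.1}$$

Thus $\psi(1)=\psi'(1)=0$, and $\psi''$ is decreasing and larger than $1$. On $(0,1]$ the derivative $\psi'$ increases from $-\infty$ to $0$, so (2.4) determines $r$. We write $\kappa:=\psi''(1)=L(\sigma+3)$.

The following standard inequalities also appear in [3, Section 3].

**Lemma 3.1.** *The function $\psi$ satisfies*

(i) $\psi(\sqrt{t_1t_2})\le\frac12(\psi(t_1)+\psi(t_2))$ *for $t_1,t_2>0$,*

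(ii) $(t-1)^2\le2\psi(t)\le\psi'(t)^2$ *for $t>0$,*

(iii) $2\psi(t)\le\min\{L(t^2-1),\ \kappa(t-1)^2\}$ *for $t\ge1$.*

*Proof:* For (i), the function $z\mapsto\psi(e^z)$ is convex, since $e^{2z}$ and $E(e^z)$ are exponentials of convex functions.

For (ii), use Taylor's theorem and $\psi''\ge1$. Expansion at $1$ gives the first inequality. Expansion at $t$ gives the second:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

For (iii), observe that $E\le1$ and $\psi''\le\kappa$ on $[1,\infty)$. ∎

## 4. Complexity analysis

We begin with the update of $\mu$. The next lemma recovers both bounds of [3, Theorem 4.2].

**Lemma 4.1.** *If $\Psi(v)\le\tau$, then $\Psi(v/\sqrt{1-\theta})$ is at most each of*

$$\bar\Psi_0:=\frac{L\,(2\tau+2\sqrt{2\tau n}+\theta n)}{2(1-\theta)},\qquad \tilde\Psi_0:=\frac{\kappa\,(\theta\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)}.$$

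*Proof:* Let $\beta:=1/\sqrt{1-\theta}$, $a_i:=\sqrt{2\psi(v_i)}$ and $w:=\beta(\mathbf e+a)$. By Lemma 3.1 (ii),

$$v_i\le\beta v_i\le w_i,\qquad \psi(v_i)=\tfrac12a_i^2\le\tfrac12(w_i-1)^2\le\psi(w_i).$$

A convex function on $[v_i,w_i]$ is largest at an endpoint, so $\psi(\beta v_i)\le\psi(w_i)$. Lemma 3.1 (iii) now gives

$$2\Psi(\beta v)\le\min\{L(\|w\|^2-n),\ \kappa\|w-\mathbf e\|^2\}.$$

Since $\|a\|\le\sqrt{2\tau}$ and $\beta-1\le\beta\theta$, we have $\|w\|\le\beta(\sqrt n+\sqrt{2\tau})$ and $\|w-\mathbf e\|\le\beta(\theta\sqrt n+\sqrt{2\tau})$. Substituting these gives the two bounds. ∎

We turn to an inner iteration.

**Lemma 4.2.** *If $g>0$, then the step of size $\bar\alpha$ is strictly feasible and*

$$\Psi(v_+)\le\Psi(v)-\tfrac14\bar\alpha g^2.$$

*Proof:* For each $i$ we have $\psi'(v_i)\ge-g>\psi'(r)$, so $v_i>r$. As $\psi''\le1/\bar\alpha$ on $[r,\infty)$, the mean value theorem gives

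$$g\le\psi'(v_i)-\psi'(r)\le(v_i-r)/\bar\alpha,$$

that is, $v_i-\bar\alpha g\ge r$. Let $d$ be $d_x$ or $d_s$. Since $\|d\|\le g$, the segment from $v$ to $v+\bar\alpha d$ lies in $[r,\infty)^n$. Hence $x_+,s_+>0$ by (2.3), and Taylor's theorem gives

$$\Psi(v+\bar\alpha d)\le\Psi(v)+\bar\alpha\nabla\Psi(v)^Td+\tfrac12\bar\alpha\|d\|^2.$$

Average this over the two choices of $d$. By (2.3), Lemma 3.1 (i) and (2.2), we obtain $\Psi(v_+)\le\Psi(v)-\frac12\bar\alpha g^2+\frac14\bar\alpha g^2$. ∎

The next lemma shows that $\sqrt\Psi$ falls by at least a fixed amount. With $\Lambda$ as in (1.4), define

$$C:=4(1+2\sqrt2)\,\kappa\Lambda^2.$$

**Lemma 4.3.** *If $1\le\Psi(v)\le\Psi_0$, then the step of size $\bar\alpha$ satisfies*

$$\sqrt{\Psi(v_+)}\le\sqrt{\Psi(v)}-\frac1C.$$

*Proof:* Write $\Psi=\Psi(v)$. Lemma 3.1 (ii) gives $g\ge\sqrt{2\Psi}\ge\sqrt2$. The equation $\psi'(r)=-2g$ reads

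$$LE(r)=r^2(Lr+2g).\tag{4.1}$$

Substituting this into (3.1) and using $r<1$, we get

$$r^2\psi''(r)=Lr^2+(\sigma+2r)(Lr+2g)\le(\sigma+3)(L+2g)\le\Big(\frac1{\sqrt2}+2\Big)\kappa g.\tag{4.2}$$

We claim that $gr^2\ge\sqrt{2\Psi}/\Lambda^2$. This is clear if $gr^2\ge\sqrt{2\Psi_0}$. Otherwise (4.1) gives $E(r)\le1+2\sqrt{2\Psi_0}/L=e^\ell$, which means $1/r\le\Lambda$, and the claim follows from $g\ge\sqrt{2\Psi}$.

By (4.2) and the claim,

$$\frac{\bar\alpha g^2}4\ge\frac{\sqrt2\,gr^2}{4(1+2\sqrt2)\kappa}\ge\frac{2\sqrt\Psi}C.$$

Lemma 4.2 now yields $\Psi(v_+)\le\Psi-2\sqrt\Psi/C\le(\sqrt\Psi-1/C)^2$. Since $\sqrt\Psi\ge1>1/C$, we may take square roots. ∎

**Theorem 4.4.** *Let $p\ge e$, $q\ge1$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<n$. Start the algorithm at a strictly feasible point with $\mu=1$ and $\Psi(v)\le\tau$. Let $\Psi_0$ be any upper bound for the values of $\Psi(v)$ immediately after the updates of $\mu$; by Lemma 4.1, both $\bar\Psi_0$ and $\tilde\Psi_0$ qualify.*

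(i) *The algorithm stops at a strictly feasible point with $n\mu<\epsilon$ and $\Psi(v)\le\tau$ after at most*

$$C\sqrt{\Psi_0}\,\Big\lceil\frac1\theta\log\frac n\epsilon\Big\rceil$$

*iterations.*

(ii) *The same holds with $C_0/2$ in place of $C$. In particular, if $\log\frac n\epsilon\ge\frac\theta2$, then the number of iterations is at most*

$$\frac{4\log p}\theta\left(1+3q(\log p)(1+2\sqrt2)\Big(1+\frac1{q\log p}\log\frac{2\sqrt{2\Psi_0}+\log p}{\log p}\Big)^4\right)\Psi_0^{1/2}\log\frac n\epsilon.$$

*Proof:* For (i), each inner loop starts with $\Psi(v)\le\Psi_0$ and continues only while $\Psi(v)>\tau\ge1$. By Lemmas 4.2 and 4.3 and induction, each of its steps is strictly feasible and lowers $\sqrt{\Psi(v)}$ by at least $1/C$. The loop therefore has at most $C\sqrt{\Psi_0}$ steps. For $k=\lceil\frac1\theta\log\frac n\epsilon\rceil$ we have $n(1-\theta)^k<ne^{-\theta k}\le\epsilon$, so there are at most $k$ outer iterations.

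For (ii), we only have to compare constants. We may assume $\Psi_0\ge1$, since otherwise there are no inner iterations. By $\sigma\ge L$, $2\sqrt2>\frac83$ and the Cauchy–Schwarz inequality,

$$e^{\sigma/6+\ell}\ge\Big(1+\frac L6\Big)\Big(1+\frac8{3L}\Big)\ge\Big(1+\frac23\Big)^2>e.$$

Thus $\sigma+6\ell\ge6$, and $3\sigma\Lambda^2\ge3\sigma+6\ell\ge2(\sigma+3)$. Multiplying by $4(1+2\sqrt2)L\Lambda^2$ gives $C_0\ge2C$. The last assertion follows because $\lceil h\rceil\le2h$ for $h\ge\frac12$. ∎

**Remark 4.5.** Let $n\ge2$ and $\epsilon\le n/2$. Since $\kappa\le4qL^2$, Theorem 4.4 (i) gives $O(qL^2\Lambda^2\sqrt{\Psi_0}\,\theta^{-1}\log\frac n\epsilon)$ iterations.

For a large-update method take $\Psi_0=\bar\Psi_0=O(Ln)$. Then $\ell$ does not depend on $q$, and $\ell=O(\log n)$. The choice $q=\max\{1,\ell\}$ makes $\Lambda\le2$, so the number of iterations is

$$O\Big((\log p)^{5/2}\sqrt n\,\log n\,\log\frac n\epsilon\Big).$$

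For a small-update method with any $q\ge1$, take $\Psi_0=\tilde\Psi_0=O(qL^2)$. Then $\ell\le2\sqrt{2\Psi_0}/L=O(\sqrt q)$ and $\Lambda=O(1)$, so the number of iterations is

$$O\Big(q^{3/2}(\log p)^3\sqrt n\,\log\frac n\epsilon\Big).$$

These are the two estimates of [3, Remark 4.14]. The implied constants are independent of $p$ and $q$.

**Remark 4.6.** The unrounded expression (1.5) cannot be a bound for every $\epsilon<n$. Start at a point with $xs=\mathbf e$, and fix $\theta$ so close to $1$ that $n\psi(1/\sqrt{1-\theta})>\tau$. The algorithm then performs at least one inner iteration for every $\epsilon<n$, whereas (1.5) tends to $0$ as $\epsilon\uparrow n$.

## 5. Concluding remarks

We have obtained the iteration bound of [3] by showing directly that each default step lowers $\sqrt\Psi$ by at least $1/C$. Theorem 4.4 therefore also holds for any line search that keeps $x,s>0$ and lowers $\Psi$ at least as much as the default step does.

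The third derivative of $\psi$ is never computed. The proof of Lemma 4.2 applies unchanged to every exponentially convex kernel function with decreasing second derivative. In the analysis of an inner iteration, the particular barrier term matters only through the identity (4.1) and the two estimates drawn from it.
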